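# Learnable but Not Decodable: When Local Data Can Replace Public Data in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) can separate the parameter that is communicated from the parameter that is learned, and each client can use its own data to decode one into the other. We ask how short the communicated parameter can then be. We study binary classifiers on a countable domain, with shared randomness and unlimited computation. Given a public unlabeled sample, a class of finite VC dimension can be communicated with a number of bits that depends only on this dimension and the accuracy. We show that local samples cannot always replace the public one. For one class of VC dimension 2, every interactive protocol with a bounded number of bits and local unlabeled samples has worst-case error at least 1/2, although all parties sample from the same distribution. In contrast, if a class of finite VC dimension has bounded protocols at every accuracy, then one message is enough, and its length is the metric entropy of the class under the unknown distribution, up to an arbitrarily small extra error. This applies to every class definable in an o-minimal structure, including ReLU and sigmoid networks of fixed architecture. The local samples needed are finite but very large. Finally, if the parties' distributions may differ by a fixed factor greater than one, bounded protocols exist at every accuracy exactly for the classes of finite Littlestone dimension.

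## 1 Introduction

In Federated Learning (FL), clients need large models and short messages. Li and Huang [21] address this conflict with FedSep, a framework in which each client has a communication layer and a learning layer. The client obtains its learning parameter from the communication parameter by solving a minimization problem. In their model-heterogeneous application, this problem depends on the client's local data.

Distillation methods [17, 22] achieve a similar separation with a public unlabeled dataset: a model is communicated through its predictions on the public points. For a class of VC dimension $v$, this takes $O(v\log(2/\epsilon))$ bits at error $\epsilon$, however the class is parameterized and however precise the inputs are. Li and Huang regard the need for public data as a drawback, and their experiments suggest that local decoding can compete without it. Their convergence theorem takes the decoder as given, so it leaves open whether a good decoder exists.

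This leads to our question. *Can local data replace public data in the decode operation?* One expects so when all parties sample from the same distribution, since each of them can then estimate all distances between classifiers and list a few representatives. The difficulty is that these lists differ. The parties need common names for nearby representatives, and they have no common data point with which to define the names.

We show that such names do not always exist, and that they can be made optimally short whenever they do. Call a class *decodable* if, at every accuracy, some fixed numbers of bits and local unlabeled samples suffice for all distributions. Throughout, the domain is countable, the VC dimension is finite, a random seed is shared, and computation is free. The main **contributions** are as follows:

1. We construct a class of VC dimension 2 that is not decodable (Theorem 3.7). In the worst case, no bounded interactive protocol beats random guessing. For this class, collaboration with bounded traffic improves a client's worst-case error by at most a constant factor (Corollary 4.1).
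2. We prove that every decodable class can be communicated as cheaply as if the distribution were known, up to an arbitrarily small extra error (Theorem 3.5). The decoder has the form used in FedSep: it minimizes the distance between a client-specific linear sketch and the message. All o-minimal classes are decodable (Theorem 3.6).
3. We prove that when the parties' distributions may differ by a factor $\kappa>1$, decodability is equivalent to finite Littlestone dimension (Theorem 4.2). For $\kappa=1$, no dimension whose lower bounds have witnesses of bounded size characterizes it (Corollary 3.8).

These results are information-theoretic. The sample sizes in the upper bounds and the domains in the lower bounds are very large.

**Notations.** $H\subseteq\{\pm1\}^X$ is a nonempty class of classifiers, and $d_D(g,h)=\Pr_{x\sim D}[g(x)\ne h(x)]$. The covering number $N_D(\epsilon)$ is the least size of a subset of $H$ that has a member within distance $\epsilon$ of every $h\in H$. We set $N^*(\epsilon)=\sup_DN_D(\epsilon)$, so that $\log_2N^*(\epsilon)=O(v\log(2/\epsilon))$ by [12]. Finally, $[N]=\{1,\dots,N\}$.

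## 2 Related Works

**Communicating Classifiers.** Kane et al. [19] study protocols in which sending a data point costs one unit. We count bits, so data points cannot be sent for free. Feldman and Xiao [10] relate one-way communication without side information to learning under pure differential privacy. Alon et al. [1] build small covers from public unlabeled data. Sefidgaran et al. [24] assume a shared prior, and Hu et al. [15] build encoders and decoders from a shared sample. Haramaty and Sudan [11] study compression when two priors agree approximately at every point, whereas two empirical distributions may have disjoint supports. To our knowledge, decoding from independent unlabeled samples has not been studied for general classes.

**Replicability.** A replicable algorithm returns the same output on independent samples [16]. On a finite domain, private synthetic data [5] and the reduction in [6] let the parties agree on one synthetic dataset, with a sample size polynomial in $\log|X|$. This is the closest earlier route to our goal. Exact agreement, however, needs a sample size that grows with the domain even for thresholds [2, 6]. Theorems 3.5 and 3.6 remove the dependence on the domain for o-minimal classes, and Theorem 3.7 shows that no method removes it for all VC classes. Hopkins et al. [14] obtain approximately replicable learners for all VC classes, but there every run sees labels.

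**Proof Techniques.** We borrow random thresholds from [16] and minimum-distance selection from Yatracos [26]. Our use of Ramsey's theorem follows [2]. Lemma C.1 is a finite Hilbert-space form of Kalton's interlacing argument [18], and it uses the Hilbert matrix as in [20]. Lemma C.2 is an elementary counterpart of the decay of matrix coefficients for tree automorphisms [23].

## 3 Decoding with Local Data in Federated Learning

A sender holds a classifier, and a receiver has to reconstruct it. The classifier is the learning parameter, and the exchanged bits form the communication parameter.

**Assumption 3.1.** The domain $X$ is countable, and $H$ has finite VC dimension $v$.

**Assumption 3.2.** All parties sample independently from the same distribution $D$. They share a random seed $\omega$ and have unlimited computation.

Countability avoids questions of measurability and still allows $X=\mathbb Q^k$. Section 4.2 drops the common distribution.

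**Definition 3.3.** In an *$(n,p)$-protocol*, the sender is given $h\in H$ and $D$, and the receiver is given an unlabeled sample $S\sim D^n$. They exchange $p$ bits, where the speaker of each bit is determined by the seed and the earlier bits. The receiver then outputs any function $\hat h:X\to\{\pm1\}$. The *error* of the protocol is $\sup_{D,h}\mathbb E\,d_D(\hat h,h)$. The class is *decodable* if for every $\epsilon>0$ some $(n,p)$-protocol has error at most $\epsilon$.

Private coins can be included in the seed. Giving $D$ to the sender strengthens the lower bounds, and Algorithm 1 will not need it.

The indicator that the transcript equals $\tau\in\{0,1\}^p$ factors as $a_\tau(h,D,\omega)\,b_\tau(S,\omega)$, with both factors in $\{0,1\}$. Let $\phi_\tau(S,x,\omega)\in\{-1,0,1\}$ be $b_\tau(S,\omega)$ times the label that the receiver gives to $x$ after $\tau$. For every seed and every $g:X\to\{\pm1\}$,

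$$\mathbb E_S\big[1-2d_D(\hat h,g)\big]=\sum_\tau a_\tau(h,D,\omega)\;\mathbb E_{S,\,x\sim D}\big[\phi_\tau(S,x,\omega)g(x)\big].\tag{1}$$

Algorithm 1 uses this identity to turn bounded protocols into optimal ones. It has three stages.

**Sketch Stage.** Public test functions $\phi_1,\dots,\phi_K:X^{n_0}\times X\to\{-1,0,1\}$ define a linear sketch of the predictions of a classifier:

$$\Psi g=\Big(\mathbb E_{S\sim D^{n_0},\,x\sim D}\big[\phi_j(S,x)g(x)\big]\Big)_{j\in[K]}.\tag{2}$$

Party $m$ splits its sample into blocks of $n_0+1$ points and averages over the blocks to obtain an estimate $\Psi^{(m)}$. It also forms the empirical distance $d^{(m)}$.

**Synchronization Stage.** Each party selects a message set $W$ from a public grid. Every decision compares an estimate with a shared random threshold, so the parties are likely to select the same set without communicating.

**Decode and Encode Stage.** A message is decoded by fitting the local sketch to it. A classifier is encoded by the message whose local decoding is nearest.

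**Algorithm 1** Synchronizing codebooks with local data (party $m$)

1. **Input:** a local unlabeled sample; accuracy $\epsilon$; public test functions, finite grid $Z\subset[-1,1]^K$ and threshold $t$.
2. Form $\Psi^{(m)}$ and $d^{(m)}$.
3. For $z,z'\in Z$, compute $r^{(m)}(z)=\min_{g\in H}\|\Psi^{(m)}g-z\|_1$ and
$$\Delta^{(m)}(z,z')=\min_{g,g'\in H}\big\{\|\Psi^{(m)}g-z\|_1+d^{(m)}(g,g')+\|\Psi^{(m)}g'-z'\|_1\big\}.$$
4. Call $z$ *active* if $r^{(m)}(z)\le t$. Call $z,z'$ *adjacent* if $\Delta^{(m)}(z,z')\le\epsilon+2t$.
5. Let $W$ be a smallest set of active points that has a member adjacent to every active point. Break ties by a fixed order.
6. Set $Dec^{(m)}(z)=\arg\min_{g\in H}\|\Psi^{(m)}g-z\|_1$ for $z\in W$.
7. Set $Enc^{(m)}(h)=\arg\min_{z\in W}d^{(m)}\big(h,Dec^{(m)}(z)\big)$ for $h\in H$.

**Remark 1.** The minima exist because the objectives depend on finitely many labels. The set $W$ exists because every active point is adjacent to itself. Only $W$ is common to the parties. The classifiers they decode from a message are close, but need not be equal.

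### 3.1 Decodability Analysis

We first show that a decodable class has a sketch that separates distant classifiers.

**Proposition 3.4.** *Suppose Assumptions 3.1 and 3.2 hold and $H$ is decodable. For all $\alpha,\delta\in(0,1)$ there are $n_0$, $K$ and random test functions, whose law does not depend on $D$, such that for every $D$, with probability at least $1-\delta$,*

$$d_D(h,g)\le\alpha+\|\Psi h-\Psi g\|_1\qquad\text{for all }h,g\in H.\tag{3}$$

The dimension $K$ may be huge, but it does not affect the message length.

**Theorem 3.5.** *Suppose Assumptions 3.1 and 3.2 hold and $H$ is decodable. For all $\epsilon,\zeta,\delta\in(0,1)$ and every number $M$ of parties, there are a sample size $n$ and a law for the public inputs of Algorithm 1 with the following property. For every $D$, with probability at least $1-\delta$:*

*a) all parties compute the same set $W$, and $|W|\le N_D(\epsilon)$;*

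*b) $d_D\big(Dec^{(m)}(z),Dec^{(m')}(z)\big)\le\zeta$ for all $z\in W$ and all $m,m'$;*

*c) $d_D\big(Dec^{(m')}(Enc^{(m)}(h)),h\big)\le\epsilon+\zeta$ for all $h\in H$ and all $m,m'$.*

Appendix A contains both proofs. A message has at most $\lceil\log_2N_D(\epsilon)\rceil$ bits, although no party knows $D$. Since c) holds for all $h$ at once, the codebook can be reused in any number of adaptive rounds.

**Remark 2.** Even if everyone knows $D$, reaching error $\epsilon$ with probability 1/2 takes at least $\log_2N_D(2\epsilon)-1$ bits. A maximal family with pairwise distances above $2\epsilon$ has at least $N_D(2\epsilon)$ members. For a fixed sample and seed, the receiver has at most $2^p$ outputs, and each is within $\epsilon$ of at most one member.

Next, we identify classes to which Theorem 3.5 applies. We call $H$ *o-minimal* if $X\subset\mathbb R^k$ and there is a set $F\subseteq\mathbb R^k\times\mathbb R^{d}$, definable in an o-minimal expansion of the real field, such that every $h\in H$ has a parameter $\theta$ with $h(x)=1\iff(x,\theta)\in F$. By Wilkie's theorem [25], this covers the sign of any fixed network built from arithmetic operations, ReLU, sigmoid, tanh and softmax, with arbitrary real weights.

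**Theorem 3.6.** *Under Assumptions 3.1 and 3.2, $H$ is decodable if a) it is o-minimal, b) it has VC dimension at most 1, or c) it has finite Littlestone dimension.*

Parts a) and b) are proved in Appendix B, and c) follows from Theorem 4.2.

We now come to the main lower bound. For a graph $G$, let $H_{G,L}$ consist of the classifiers on its vertices whose positive set is a path with at most $L$ edges.

**Theorem 3.7.** *For all $n,p$ and $\xi\in(0,1/2)$ there is $L_0$ with the following property. If $L\ge L_0$ and $G$ is a finite 3-regular graph of girth greater than $2L$, then $H_{G,L}$ has VC dimension 2, and every $(n,p)$-protocol for it has error at least $1/2-\xi$.*

The proof is in Appendix C. The data lie on a long path, spread over many length scales around its midpoint, and the sender only has to say which half is positive. In a tree, a root gives a global way to tell the two halves apart. In a finite 3-regular graph, the orientations that any rule assigns at very different scales are nearly uncorrelated. With bounded samples and bits, the parties cannot settle on a common scale.

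For each $L\ge1$, fix a finite 3-regular graph $G_L$ of girth greater than $L(2L+1)$ [9]. Let $H^*$ be the union of the classes $H_{G_L,L}$ on the disjoint union of these graphs, where each classifier is negative outside its own graph. **Then $H^*$ has VC dimension 2, and every $(n,p)$-protocol for it has error at least 1/2.**

Following the idea of finite character in [4], call a parameter $\dim H\in\mathbb N\cup\{\infty\}$ *local* if the following holds. For every $r$ there are $k$ and a collection of subsets of $\{\pm1\}^k$ such that $\dim H\ge r$ exactly when the labelings of some $k$-tuple of points include one of these subsets. The VC and Littlestone dimensions are local.

**Corollary 3.8.** *Among the classes satisfying Assumption 3.1, no local parameter is finite exactly on the decodable ones.*

## 4 Application to Federated Learning Problems

### 4.1 Communication-Efficient Federated Learning

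Suppose each of $M$ clients has $n$ unlabeled points and $\ell$ further points labeled by an unknown $h\in H$. The server has no data. Each client exchanges bits with the server as in Definition 3.3 and then outputs a classifier.

**Corollary 4.1.** *Suppose Assumptions 3.1 and 3.2 hold.*

*a) Let $H$ be decodable, $\epsilon\in(0,1/5)$ and $\delta\in(0,1)$. There are $M$, $n$ and a protocol with $\ell=1$ in which each client uploads one bit and downloads $\lceil\log_2N^*(\epsilon)\rceil$ bits. For all $D$ and $h$, with probability at least $1-\delta$, every client has error at most $5\epsilon$.*

*b) Let $H=H^*$, and fix $M,n,p$ and $\ell\ge1$. In any protocol, a client that exchanges at most $p$ bits has expected error at least $1/(10\ell)$ for some $D$ and $h$.*

A client that learns $H^*$ alone already achieves expected error $2/(\ell+1)$ [13]. For this class, any number of collaborators can therefore improve the worst-case error by a factor of at most 20.

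### 4.2 Data-Heterogeneous Federated Learning

Now let the receiver sample from a distribution $D'$ with $D/\kappa\le D'\le\kappa D$. The sender knows $D$ but not $D'$, and the error is measured under $D'$. We call $H$ *$\kappa$-decodable* if Definition 3.3 holds in the worst case over all such $D'$.

**Theorem 4.2.** *Suppose Assumption 3.1 holds and $\kappa>1$. If $H$ has finite Littlestone dimension, then it is $\kappa$-decodable, even when the sender has only a finite sample from $D$. Otherwise, every $(n,p)$-protocol has error at least $(1-1/\kappa)/2$.*

Both results are proved in Appendix D.

**Remark 3.** A decoder that ignores local data loses at most a factor $\kappa$ under this shift. By Theorem 4.2, such decoders cannot reach every accuracy with bounded messages even for thresholds on $\mathbb Q$. The dependence on local data is thus essential in Theorem 3.6 a).

## 5 Conclusion

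We studied whether local unlabeled data can replace a public dataset when a classifier is decoded from a short message. Under a common distribution, this fails for a class of VC dimension 2. It succeeds for all o-minimal classes, and every success can be upgraded to messages whose length is the metric entropy. Under a bounded shift between the parties, the Littlestone dimension decides the question. We do not know whether polynomial sample sizes and running times are possible for neural networks with inputs of arbitrary precision.

## A Proof for the Guarantee of Algorithm 1

### A.1 Separating Sketch

*Proof of Proposition 3.4.* Take an $(n_0,p_0)$-protocol with error at most $\alpha/8$. Draw $\lceil\log_2(N^*(\alpha/4)/\delta)\rceil$ independent seeds. The test functions are the $\phi_\tau(\cdot,\cdot,\omega)$ for all these seeds and all transcripts.

Fix $D$ and a smallest $\alpha/4$-cover. For a member $f$ of the cover, let $\hat f$ be the receiver's output when the sender holds $f$. Call a seed good for $f$ if $\mathbb E_S\,d_D(\hat f,f)\le\alpha/4$. By Markov's inequality, a seed is good with probability at least 1/2. Hence, with probability at least $1-\delta$, every member has a good seed.

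Given $h,g\in H$, choose $f$ within $\alpha/4$ of $h$ and a seed that is good for it. Then $\mathbb E_S\,d_D(\hat f,h)\le\alpha/2$. Since $a_\tau\in\{0,1\}$, Eq. (1) and the triangle inequality give

$$\|\Psi h-\Psi g\|_1\ge2\,\mathbb E_S\big[d_D(\hat f,g)-d_D(\hat f,h)\big]\ge2\big(d_D(h,g)-\alpha\big).$$

This implies Eq. (3). □

### A.2 Proof of Theorem 3.5

Put $\alpha=\zeta/20$, and take the test functions of Proposition 3.4 for $(\alpha,\delta/3)$. Choose $Z$ so that every point of $[-1,1]^K$ is within $\ell_1$-distance $\alpha$ of it. Draw $t$ uniformly from $[\alpha,2\alpha]$, independently of everything else, and put $\eta=\alpha\delta/(24|Z|^2)$. Define $r$ and $\Delta$ as in line 3 of Algorithm 1, using $\Psi$, $d_D$ and infima.

Each of the following events fails with probability at most $\delta/3$.

1. Eq. (3) holds.
2. For all $m$ and $g,g'\in H$, we have $\|\Psi^{(m)}g-\Psi g\|_1\le\eta$ and $|d^{(m)}(g,g')-d_D(g,g')|\le\eta$.
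3. The threshold $t$ is more than $2\eta$ away from all the numbers $r(z)$ and $(\Delta(z,z')-\epsilon)/2$.

For event 2, Sauer's lemma shows that for each $j$ the functions $\phi_j(S,x)g(x)$ take at most $(b+1)^v$ patterns on $b$ blocks. The Vapnik-Chervonenkis inequality therefore gives the claim for an $n$ that depends only on $v,n_0,K,\eta,\delta,M$. For event 3, there are at most $2|Z|^2$ numbers, and each excludes an interval of length $4\eta$. Assume all three events.

**Part a).** Event 2 gives $|r^{(m)}-r|\le\eta$ and $|\Delta^{(m)}-\Delta|\le3\eta$. By event 3, every comparison in line 4 has the same outcome as it has for $r$ and $\Delta$. So all parties obtain the same $W$.

For $f\in H$, let $z_f\in Z$ be within $\alpha$ of $\Psi f$. This point is active. Let $\mathcal F$ be an $\epsilon$-cover of size $N_D(\epsilon)$. Every $g\in H$ is within $\epsilon$ of some $f\in\mathcal F$, so every active $z$ satisfies

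$$\min_{f\in\mathcal F}\Delta(z,z_f)\le r(z)+\epsilon+\alpha\le\epsilon+2t.$$

Thus $\{z_f:f\in\mathcal F\}$ is feasible in line 5, and $|W|\le N_D(\epsilon)$.

**Part b).** For $z\in W$ we have $\|\Psi\,Dec^{(m)}(z)-z\|_1\le t+\eta\le3\alpha$. By Eq. (3), any two decodings of $z$ are within distance $7\alpha$.

**Part c).** Given $h$, choose $z\in W$ adjacent to $z_h$. There are $g,g'\in H$ with

$$\|\Psi g-z_h\|_1+d_D(g,g')+\|\Psi g'-z\|_1\le\epsilon+5\alpha.$$

Eq. (3) gives $d_D(h,g)\le2\alpha+\|\Psi g-z_h\|_1$ and $d_D(g',Dec^{(m)}(z))\le4\alpha+\|\Psi g'-z\|_1$. Hence $d_D(h,Dec^{(m)}(z))\le\epsilon+11\alpha$. The empirical minimization in line 7 loses at most $2\eta\le\alpha$, and decoding by another party loses at most $7\alpha$. The total is at most $\epsilon+19\alpha$. □

## B Proof for the Decodable Classes

### B.1 Closure Properties

Three operations plainly preserve decodability. A subclass uses the same protocol. A pull-back along a map $X\to X'$ applies the map to the distribution and to the sample. For a fixed Boolean combination of $b$ decodable classes, the sender transmits each component with error $\epsilon/b$. The next lemma gives a fourth operation.

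**Lemma B.1.** *Let $H$ and $\mathcal C$ have finite VC dimension, and let $\mathcal C$ be decodable. Suppose that for all $h,g\in H$, some $c\in\mathcal C$ agrees with $h$ wherever $h\ne g$. Then $H$ is decodable.*

*Proof.* Fix $\alpha\in(0,1)$. The sender chooses an $\alpha$-cover $c_1,\dots,c_N$ of $\mathcal C$ under $D$, with repetitions so that $N$ does not depend on $D$. It transmits each $c_i$ with expected error $\alpha^2/N$. With probability at least $1-\alpha$, every received $\hat c_i$ is within $\alpha$ of $c_i$. The sender also transmits rounded numbers $s_i$ with $|s_i-\mathbb E_D[hc_i]|\le\alpha$.

The receiver computes empirical means $\hat{\mathbb E}$ on a fresh sample. For a large enough sample, with probability at least $1-\alpha$, each $\hat{\mathbb E}[g\hat c_i]$ with $g\in H$ is within $\alpha$ of its expectation. The receiver outputs a $g\in H$ that minimizes $\max_i|\hat{\mathbb E}[g\hat c_i]-s_i|$.

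On these events, $\hat{\mathbb E}[g'\hat c_i]$ is within $3\alpha$ of $\mathbb E_D[g'c_i]$ for all $g'\in H$. So the objective at $h$ is at most $4\alpha$, and the output satisfies $|\mathbb E_D[(h-g)c_i]|\le8\alpha$ for all $i$. By the cover property, $|\mathbb E_D[(h-g)c]|\le12\alpha$ for all $c\in\mathcal C$. For the $c$ in the statement, this expectation equals $2d_D(h,g)$. The expected error is therefore at most $6\alpha+2\alpha$. □

### B.2 Proof of Theorem 3.6

**Part a).** We use two facts about o-minimal structures [8, Chapters 3 and 5]. Every definable family has finite VC dimension. In every definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.

We argue by induction on $k$, for all definable families at once. For $k=0$, one bit suffices. For $k\ge1$, write $x=(x',s)$ with $s\in\mathbb R$. The fiber $\{s:(x',s,\theta)\in F\}$ has at most $b$ components, for some $b$ independent of $(x',\theta)$.

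For $i\in[b]$, let $A_{i,\theta}$ contain $(x',s)$ if the $i$-th component from the left exists and $s$ is at most one of its points. Let $A'_{i,\theta}$ contain $(x',s)$ if that component exists and $s$ is below all of its points. These families are definable, their fibers are downward closed, and the positive set of $\theta$ is $\bigcup_i(A_{i,\theta}\setminus A'_{i,\theta})$. It therefore suffices to treat a definable family $(A_\theta)$ with downward closed fibers.

Put $c_{\theta,\theta'}(x)=1$ if the fiber of $A_\theta$ over $x'$ contains that of $A_{\theta'}$, and $-1$ otherwise. This is the pull-back of a definable family on $\mathbb R^{k-1}$, so it is decodable by induction. Downward closed subsets of $\mathbb R$ are nested. Hence $c_{\theta,\theta'}=1$ on $A_\theta\setminus A_{\theta'}$ and $c_{\theta,\theta'}=-1$ on $A_{\theta'}\setminus A_\theta$. Lemma B.1 completes the induction.

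**Part b).** We use the tree structure observed in [3]. Multiplying the class by a fixed sign function, we may assume that it contains the constant $-1$. Identify classifiers with their positive sets. For points that lie in some set, write $x\preceq y$ if every set containing $y$ contains $x$. Two points of one set are comparable, since otherwise they are shattered.

After equivalent points are merged, any finite collection of these points is thus a rooted forest, and every set meets it in a path starting at a root or not at all. If $h\setminus g$ and $g\setminus h$ are both nonempty there, they lie in disjoint subtrees. In a depth-first order, one of them entirely precedes the other.

By compactness, some linear order on all of $X$ has this property for every pair $h,g$. Embed this countable order in $\mathbb Q$. The open and closed half-lines, together with $\emptyset$ and $\mathbb R$, are decodable by part a), and they serve as $\mathcal C$ in Lemma B.1. □

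## C Proof for the Lower Bound

### C.1 Interlacing Lemma

**Lemma C.1.** *For all $k\ge1$ and $\eta\in(0,1)$ there is $N$ with the following property. Let $(u_I)$ be vectors of norm at most 1 in a real Hilbert space, indexed by the $k$-subsets of $[N]$. Then there is $T\subseteq[N]$, of even size at least $2k^2/\eta$, such that the numbers $\langle u_I,u_J\rangle$ with disjoint $I,J\subset T$ lie in an interval of length $\eta$.*

*Proof.* Put $\beta=\eta/(3k^2)$, and choose $Q$ with $\sum_{i=2}^Q1/i\ge\pi/\beta$. The *pattern* of a disjoint pair $(I,J)$ is the set of ranks that $I$ occupies in $I\cup J$. Color each $2k$-set by the list, over all patterns, of the corresponding inner products rounded down to multiples of $\beta$.

By Ramsey's theorem, for large $N$ there is a monochromatic $T$ of even size at least $\max(2k^2/\eta,\,Q+2k)$. Each pattern $P$ then has a number $c_P$ such that its inner products within $T$ lie in $[c_P,c_P+\beta)$.

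Suppose $P'$ arises from $P$ by moving one element of $I$ past the next element, which belongs to $J$. Fix the other $2k-2$ elements in $T$, leaving points $e_1<\dots<e_Q$ of $T$ at the place of the exchange. Let $y_i$ be $u_I$ with $e_i$ inserted, and let $y'_j$ be $u_J$ with $e_j$ inserted. The pattern is $P$ for $i<j$ and $P'$ for $i>j$.

Hilbert's inequality says that the matrix with entries $1/(i-j)$ and zero diagonal has norm at most $\pi$. Applied in each coordinate, it gives

$$\Big|\sum_{i>j}\frac{\langle y_i,y'_j\rangle-\langle y_j,y'_i\rangle}{i-j}\Big|\le\pi Q.$$

Every numerator is within $\beta$ of $c_{P'}-c_P$, and $\sum_{i>j}1/(i-j)=Q\sum_{i=2}^Q1/i$. Hence $|c_P-c_{P'}|\le2\beta$. Any two patterns are connected by at most $k^2$ exchanges. So all the inner products lie in an interval of length $2k^2\beta+\beta\le\eta$. □

We call a random $k$-subset of $T$ *spread* if it contains each element with probability at most $2k/|T|$. Two independent spread subsets intersect with probability at most $2k^2/|T|\le\eta$.

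### C.2 Orientation Lemma

Let $G$ be a finite 3-regular graph. Let $w=(w_j)_{j\in\mathbb Z}$ be its stationary non-backtracking walk, so that each finite segment is uniform among the non-backtracking walks of that length. The law of $w$ is invariant under the shift $(\sigma w)_j=w_{j+1}$ and the reversal $(\rho w)_j=w_{-j}$. A function is *odd* if $u(\rho w)=-u(w)$.

**Lemma C.2.** *Let $u$ be odd, bounded by 1 in absolute value, and determined by $w_{-R},\dots,w_R$, where $R\ge1$. For every $Q\ge1$,*

$$\mathbb E\Big(\frac1Q\sum_{i=0}^{Q-1}u(\sigma^{2i}w)\Big)^2\le\frac{3R}{Q}.$$

*Proof.* Write $u_t=u\circ\sigma^t$, and set

$$\gamma_t=\mathbb E[u_0u_{2t}]=\mathbb E[u_{-t}u_t],\qquad q_t=\mathbb E\big[\mathbb E[u_t\mid w_j,\,j\le0]^2\big]\in[0,1].$$

Let $t\ge R$. Then $u_t$ depends only on $w_0,w_1,\dots$, so $\mathbb E[u_t\mid w_j,\,j\le1]$ is a function $A(w_0,w_1)$. Oddness gives $u_{-t}(w)=-u_t(\rho w)$. The two halves of the walk are independent given $(w_{-1},w_0,w_1)$. Therefore

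$$\gamma_t=-\mathbb E\big[A(w_0,w_{-1})A(w_0,w_1)\big]\le\tfrac14\,\mathbb E\big(A(w_0,w_{-1})-A(w_0,w_1)\big)^2.\tag{4}$$

Given $(w_j)_{j\le0}$, the vertex $w_1$ is uniform on two neighbors $y,y'$ of $w_0$. So the conditional variance of $A(w_0,w_1)$ is $\frac14(A(w_0,y)-A(w_0,y'))^2$. Given $w_0$, both $\{y,y'\}$ and $\{w_{-1},w_1\}$ are uniform pairs of neighbors. The right side of Eq. (4) is thus the expected conditional variance, which equals $q_{t-1}-q_t$ by stationarity.

These differences are nonnegative and telescope, so $\sum_{t\ge R}\max(\gamma_t,0)\le1$. Using $|\gamma_t|\le1$ for $t<R$, we obtain

$$\sum_{0\le i,i'<Q}\gamma_{|i-i'|}\le Q\big(1+2(R-1)+2\big)\le3RQ.\qquad\square$$

### C.3 Proof of Theorem 3.7

**VC dimension.** The endpoints of an edge are shattered. A shattered triple would lie on one path of the class. Another such path would contain its outer points and avoid the middle one. The two paths would then contain a cycle of length at most $2L$, which is impossible.

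**Instances.** Put $k=n+1$ and $\eta=(2^{-p}\xi/2)^2$, and take $N$ from Lemma C.1. Set

$$C=\lceil3/\eta^2\rceil,\qquad B=\lceil4kC/\eta\rceil,\qquad L_0=B^N.$$

For a scale $s\in[N]$, let $\nu_s$ be uniform on $\{\pm1,\dots,\pm B^s\}$. For $T\subseteq[N]$, let $D_{w,T}$ be the law of $w_j$ when $s$ is uniform on $T$ and $j\sim\nu_s$. Let $h_w$ have positive set $\{w_1,\dots,w_L\}$. By the girth assumption, $w_{-L},\dots,w_L$ are distinct. Hence $h_w\in H_{G,L}$, and $h_w(w_j)=\operatorname{sgn}(j)$ for $0<|j|\le L$.

Fix a protocol. For a $k$-set $I\subseteq[N]$, list its elements in a uniformly random order $s_0,\dots,s_n$, and draw independent $j_i\sim\nu_{s_i}$. Define

$$u_I(w,\omega,\tau)=\mathbb E\Big[\operatorname{sgn}(j_0)\,\phi_\tau\big((w_{j_1},\dots,w_{j_n}),w_{j_0},\omega\big)\Big]\in[-1,1].$$

We regard $u_I$ as a vector in $L^2(w,\omega,\tau)$, with the three variables independent and $\tau$ uniform.

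Each $u_I$ is odd in $w$, because every $\nu_s$ is symmetric. It depends only on the $w_j$ with $|j|\le B^{\max I}$. Moreover, $\nu_s$ and $\operatorname{sgn}\cdot\nu_s$ have $\ell_1$-norm 1, and a unit shift changes each of them by at most $2/B^s$ in that norm. Shifting the $k$ factors one at a time gives

$$|u_I\circ\sigma^t-u_I|\le2k|t|/B^{\min I}.\tag{5}$$

**Separated scales.** Suppose $\max I<\min J$. Put $R=B^{\max I}$ and $Q=CR$. By stationarity,

$$\langle u_I,u_J\rangle=\frac1Q\sum_{i=0}^{Q-1}\langle u_I\circ\sigma^{2i},u_J\circ\sigma^{2i}\rangle.$$

Replace $u_J\circ\sigma^{2i}$ by $u_J$ using Eq. (5). Then apply Cauchy-Schwarz, and Lemma C.2 for each $(\omega,\tau)$. This gives

$$|\langle u_I,u_J\rangle|\le\frac{4kQ}{BR}+\sqrt{\frac{3R}{Q}}\le2\eta.$$

**Interlaced scales.** Take $T$ from Lemma C.1. It contains a pair with $\max I<\min J$, so all its disjoint pairs satisfy $|\langle u_I,u_J\rangle|\le3\eta$. Let $\bar u$ be the average of $u_I$ over the $k$-subsets of $T$. A uniform $k$-subset is spread, so $\|\bar u\|^2\le4\eta$.

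**Conclusion.** Let $U(w,\omega,\tau)=\mathbb E[\phi_\tau(S,x,\omega)h_w(x)]$, where $S$ and $x$ are drawn from $D_{w,T}$. The $k$ scales in this draw are distinct except with probability $\binom k2/|T|\le\eta/4$. When they are distinct, they form a uniform $k$-subset in uniform order. Hence $|U-\bar u|\le\eta$. Averaging Eq. (1) over $w$ and $\omega$ gives

$$\mathbb E\big[1-2d_{D_{w,T}}(\hat h,h_w)\big]\le2^p\|U\|\le2^p(2\sqrt\eta+\eta)\le2\xi.$$

So for some $w$, the expected error is at least $1/2-\xi$. □

### C.4 Proof of Corollary 3.8

Let $H_{\rm tree}$ be the class of finite paths in the infinite 3-regular tree. Root the tree. Represent each vertex by a closed rational interval, giving its children disjoint proper subintervals, so that ancestry becomes inclusion. A vertex lies on a path exactly when it is an ancestor of an endpoint and a descendant of the top vertex, with equality allowed. This condition is semialgebraic in the interval endpoints. So $H_{\rm tree}$ is decodable by Theorem 3.6 a).

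Let $H^*_k$ be the part of $H^*$ on the graphs $G_L$ with $L\ge k$. By Theorem 3.7, it is not decodable. Take a set $Y$ of at most $k$ points of its domain. In each $G_L$, consider the subgraph induced by the vertices within distance $L$ of $Y$.

This subgraph is a forest. To see this, span it by at most $k$ disjoint breadth-first trees of depth at most $L$, and contract them. If the subgraph had a cycle, the contracted multigraph would have a cycle with at most $k$ edges, possibly a loop. It would lift to a cycle of length at most $k(2L+1)$, contrary to the girth of $G_L$.

These forests contain every path of the class that meets $Y$, and their union embeds in the 3-regular tree. So every labeling of $Y$ by $H^*_k$ is a labeling of its image by $H_{\rm tree}$.

Suppose a local parameter were finite exactly on the decodable classes. Put $r=\dim H_{\rm tree}+1$, and take the corresponding $k$. The preceding paragraph gives $\dim H^*_k<r$, although $H^*_k$ is not decodable. □

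## D Proof for the Applications

### D.1 Proof of Corollary 4.1

**Part a).** Put $N=N^*(\epsilon)$, and form $N$ groups of $\lceil\epsilon^{-2}\ln(4N/\delta)\rceil$ clients. All clients run Algorithm 1 with $\zeta=\epsilon$ and failure probability $\delta/2$. A client in group $i$ reports whether its decoding of the $i$-th element of $W$ misclassifies its labeled point. If $i>|W|$, it reports a mistake. The server broadcasts an index with the fewest mistakes.

Condition on the seed and the unlabeled samples, and assume the conclusion of Theorem 3.5. By Hoeffding's inequality, with probability at least $1-\delta/2$, every group's mistake frequency is within $\epsilon$ of its mean. The message $Enc^{(1)}(h)$ has error at most $2\epsilon$ for every client. So the winning index has frequency at most $3\epsilon<1$, is a valid index, and has mean error at most $4\epsilon$ in its group. By Theorem 3.5 b), every client decodes it with error at most $5\epsilon$.

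**Part b).** Take $L\ge2$ large enough for Theorem 3.7 with $(n,p)$ and $\xi=1/10$. Fix a vertex $x_*$ of $G_1$, and put $\lambda=1/(2\ell)$. For an instance $(D,h)$ on $G_L$, run the federation on $(1-\lambda)\delta_{x_*}+\lambda D$. With probability at least 1/2, all labeled points of the given client equal $x_*$.

Conditioned on this event, the run is simulated by an $(n,p)$-protocol for $H_{G_L,L}$. The sender plays the server and all other clients. The receiver plays the given client, after replacing each of its unlabeled points by $x_*$ with probability $1-\lambda$. The proof of Theorem 3.7 gives an instance with conditional expected error at least $2/5$ under $D$. The client's expected error is therefore at least $\frac12\cdot\lambda\cdot\frac25=1/(10\ell)$. □

### D.2 Proof of Theorem 4.2

**Finite Littlestone dimension.** We use the global stability theorem of [7]. For every $\alpha>0$ there are $b$, $\beta>0$ and a randomized learner $A$ with the following property. For all $D$ and $h\in H$, there is one function within distance $\alpha$ of $h$ that $A$ outputs with probability at least $\beta$ on $b$ examples labeled by $h$. Since $X$ is countable, only countably many functions are ever output with positive probability. We replace all other outputs by a fixed function, so that $A$ has a countable range.

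The sender runs $A$ on many independent samples. It keeps the at most $2/\beta$ outputs of frequency at least $\beta/2$, and selects the best of them on a fresh sample. The frequencies converge uniformly, because singletons have VC dimension 1. So with probability at least $1-\alpha$, the sender obtains a function $g$ that satisfies $d_D(g,h)\le2\alpha$ and has output probability at least $\beta/4$. It sends a uniformly random $p$-bit hash of $g$, defined by the seed.

The receiver draws $J$ blocks of $b$ points and runs $A$ on all $2^b$ labelings of each block. Since $(D')^b\ge\kappa^{-b}D^b$, each block produces $g$ with probability at least $\kappa^{-b}\beta/4$. For large $J$, the resulting list contains $g$ with probability at least $1-\alpha$. For $p\ge\log_2(J2^b/\alpha)$, no other member has the same hash, except with probability $\alpha$. The receiver outputs a member with the received hash. Its expected error under $D'$ is at most $(2\kappa+3)\alpha$.

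**Infinite Littlestone dimension.** By a theorem of Shelah (see [2]), for every $N$ there are points $x_1,\dots,x_N$ and $h_1,\dots,h_N\in H$ with $h_i(x_j)=1\iff j\le i$. Identify $x_j$ with $j$.

Fix a protocol and a small $\eta>0$. Put $k=n+1$, and take $N$ from Lemma C.1. For a $k$-set $I$ and $r\in[k]$, let $u_I(r,\omega,\tau)$ be the mean of $\phi_\tau(S,x,\omega)$, where $x$ is the $r$-th smallest element of $I$ and $S$ lists the other elements in random order. Apply Lemma C.1 in $L^2(r,\omega,\tau)$, with $r$ and $\tau$ uniform, to obtain $T$.

Let $D$ be uniform on $T$, and let $h$ be positive on the lower half of $T$ and negative on the upper half. Put $\gamma=(1-1/\kappa)/2$. Let $D'$ be uniform within each half and give mass $\frac12\pm\gamma$ to the lower half, with a uniformly random sign. Both choices satisfy $D/\kappa\le D'\le\kappa D$, and the sender's input is the same in both.

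Let $s$ be the number of the $k$ points $(S,x)$ that lie in the lower half. Given $s$, the points are distinct except with probability $\eta$. If they are distinct, they form a uniform set $I$ with $s$ lower elements, and the rank $r$ of $x$ is uniform and independent of $I$. Let $\bar u_s$ be the mean of $u_I$ over these sets.

These random sets are spread. So all the numbers $\langle\bar u_s,\bar u_{s'}\rangle$ are within $3\eta$ of one constant, and $\|\bar u_s-\bar u_0\|^2\le12\eta$. The receiver's mean prediction given $(s,r)$ and distinct points is

$$\pi(s,r)=\mathbb E_\omega\sum_\tau a_\tau(h,D,\omega)\,\bar u_s(r,\omega,\tau)\in[-1,1].$$

It satisfies $\mathbb E_r|\pi(s,r)-\pi(0,r)|\le2^p\sqrt{12\eta}$.

Up to a term that vanishes with $\eta$, the prediction therefore depends on $r$ alone. The true label is positive exactly when $r\le s$. Up to the same kind of term, the expected error is at least

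$$\frac1k\sum_{r=1}^k\min\big(\Pr[s\ge r],\Pr[s<r]\big)=\frac1k\,\mathbb E|s-\mu|,$$

where $\mu$ is an integer median of $s$. Given the sign, $s$ has mean $k(\frac12\pm\gamma)$. By Jensen's inequality, $\mathbb E|s-\mu|\ge k\gamma$. Letting $\eta\to0$ shows that the worst-case error of the protocol is at least $\gamma$. □
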